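# A BFGS METHOD USING ONLY RESIDUAL NORMS WITH A GAUSS-NEWTON TYPE COMPLEXITY BOUND FOR GENERAL NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a BFGS method for general nonlinear equations $F(x)=0$ in $n$ unknowns with an $L$-Lipschitz Jacobian. Like the method of Zhou and Zhang, it uses only values of $\|F\|$, namely $2n$ per iteration besides the line search. Let $H=L\|F(x_0)\|/\varepsilon^2$, and let the single parameter of the method be of order $L\|F(x_0)\|$. After $O(H+n\sqrt H)$ iterations, plus $n$ times a logarithmic term, the method has reduced the residual by a prescribed factor or has come near a point where the gradient of $\|F\|$ has norm at most $\varepsilon$. The term $H$ is the complexity of Gauss-Newton methods with exact Jacobians, and the size of the Jacobian enters only through the logarithm. For square systems whose Jacobian is uniformly nonsingular on a level set, we also prove an explicit global superlinear rate. No convexity or symmetry is assumed.

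**Key words:** *general nonlinear equations, BFGS, inexact gradient, evaluation complexity, superlinear convergence*

**Mathematics Subject Classification:** *65H10, 65K05, 90C53, 90C56*

## 1 Introduction

We study the system
$$F(x)=0, \tag{1.1}$$
where $F:R^n\to R^m$ is continuously differentiable and has no special structure. We write $J=F'$ and $f=\frac12\|F\|^2$.

Li and Fukushima [8] gave a globally convergent BFGS method for square systems with symmetric $J$. Zhou and Zhang [18] removed the symmetry by applying a cautious BFGS update to difference gradients of $f$. Their method needs only the scalar $\|F(x)\|$. If a level set is bounded and $J$ is Lipschitz near it, they prove $\liminf_k\|\nabla f(x_k)\|=0$. They obtain superlinear convergence if, in addition, the iterates converge to a nonsingular zero near which $\nabla^2f$ is Lipschitz. Neither result bounds the work required.

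Such bounds are known for other methods. Let $L$ be the Lipschitz constant of $J$ and $H=L\|F(x_0)\|/\varepsilon^2$. With exact Jacobians, the modified Gauss-Newton method comes near an $\varepsilon$-stationary point of $\|F\|$ in $O(H)$ iterations, however large $\|J\|$ is [3, 12]. Yudin and Gasnikov [17] give matching lower bounds for nondegenerate systems. The methods in [10, 11] lower the cost of forming $J^TJ$, but still use Jacobians or Jacobian-vector products.

For methods that see only $f$, the usual bounds are proportional to the Lipschitz constant of $\nabla f$ (see, e.g., [4]), which contains $\sup\|J\|^2$. This is a serious loss. For example, if $F(x)=Ax+W(x)$, then $L$ does not depend on the matrix $A$, while $\|J\|$ grows with it. One can instead solve each proximal subproblem by a general convex method. That costs about $n^2$ function values per subproblem [7], hence about $n^2H$ in all, up to logarithms.

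Explicit global superlinear rates for BFGS are proved in [5, 6, 13] for strongly convex functions. The bounds on their starting times grow at least linearly with the condition number [6, Table 1], whereas the logarithmic starting time of [14] is local. Nonconvex problems are treated in [16] by regularized SR1 methods, with constants that depend on the Lipschitz constant of the gradient.

Our purpose is to show that a BFGS method with the same information as in [18] can reach the Gauss-Newton complexity, up to terms of lower order in $H$. The method has one parameter $\mu_0>0$. Let $\ell_0=\log(2+\|J(x_0)\|^2/\mu_0)$, and let $J$ be Lipschitz in the sense of Assumption 2.1. We prove the following.

(a) Let $\mu_0$ be within a fixed factor of $L\|F(x_0)\|$. Then the residual is reduced by the factor $\delta$, or an iterate lies within $O(\varepsilon/L)$ of an $\varepsilon$-stationary point of $\|F\|$, after
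$$O\big(H+n\sqrt H+n\ell_0+n\log(1/\delta)\big) \tag{1.2}$$
iterations (Theorem 2.8).

(b) Suppose also that $m=n$ and $\|J^{-1}\|\le1/\sigma$ on the level set. Take $\varepsilon=\sigma$ in $H$ and put $N=H+n\sqrt H+n\ell_0$. Then, for all $k\ge1$,
$$\|F(x_k)\|\le(CN/k)^{k/2}\|F(x_0)\|, \tag{1.3}$$
where $C$ depends only on the fixed factor in (a) (Theorem 3.4).

(c) Let $\mu_0>0$ be arbitrary. If the level set is bounded, then $\lim_k\|\nabla f(x_k)\|=0$. If some cluster point is a zero at which $J$ has full column rank, then the whole sequence converges to it Q-superlinearly. No second derivative is needed (Theorems 2.9 and 3.3).

We know of no earlier bound of the form (1.2) or (1.3) for a method that uses only values, or values and gradients, of $f$. Up to logarithms, (1.2) saves a factor $\min\{n,\sqrt H\}$ over the $n^2H$ evaluations mentioned above. When $H\ge n^2$ and the logarithmic terms do not dominate, it needs $O(nH)$ scalar values, the order of the number of vector values used by a Gauss-Newton method with difference Jacobians.

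Section 2 describes the method and proves the global results. Section 3 treats superlinear convergence. We write $F_k=F(x_k)$, $J_k=J(x_k)$, $f_k=f(x_k)$, $r_k=\|F_k\|$ and $\nu_k=f_{k+1}/f_k$. The norm $\|\cdot\|$ is Euclidean, and $\|u\|_G=(u^TGu)^{1/2}$.

## 2 Algorithm and Global Convergence

Our starting point is that $f(x+s)$ differs from the Gauss-Newton model $\frac12\|F(x)+J(x)s\|^2$ by roughly $L\|F(x)\|\|s\|^2$. Slightly shifted secant pairs of $f$ are therefore well conditioned in the metric $J^TJ+\mu I$, whatever the size of $J$. The difficulty is that this unknown metric moves with $x$. We deal with this in two ways. The BFGS matrix slowly forgets old information, and steps that gain very little are used only to update the matrix.

Let $F_0\ne0$ and set
$$\mu_k=\mu_0\sqrt{r_k/r_0},\qquad \eta_k=\Big(\frac n{k+2n}\Big)^2,\qquad R_0=\frac{r_0}{\sqrt{\mu_0}}. \tag{2.1}$$
For a point $x$ and a tolerance $\zeta>0$, let
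$$M(x)=\sqrt{\mu_0}+\max_i\frac{\|F(x_0+R_0e_i)\|}{R_0}+\frac{\mu_0\|x-x_0\|}{r_0},\qquad h=\min\Big\{R_0,\frac{\zeta}{6\sqrt n\,M(x)^2}\Big\}, \tag{2.2}$$
where $e_i$ is the $i$-th coordinate vector. The inexact gradient $g(x,\zeta)$ has the components $(f(x+he_i)-f(x))/h$. If they all vanish, we set $g(x,\zeta)=\frac\zeta2e_1$ instead. The line search condition is
$$f(x_k+\alpha d_k)\le f_k+\tfrac14\alpha g_k^Td_k-\mu_k\|\alpha d_k\|^2+\eta_kf_k. \tag{2.3}$$

**Algorithm 2.1**

**Step 0.** Given $x_0$ and $\mu_0>0$, set $B_0=\mu_0I$, $g_0=g(x_0,\sqrt{\eta_0\mu_0}\,r_0)$ and $k=0$.

**Step 1.** Solve $B_kd_k=-g_k$.

**Step 2.** Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ satisfying (2.3). Put $s_k=\alpha_kd_k$ and $z_k=x_k+s_k$.

**Step 3.** If $f(z_k)\le(1-\eta_k)f_k$, accept the step: $x_{k+1}=z_k$. Otherwise set $x_{k+1}=x_k$. Stop if $r_{k+1}=0$.

**Step 4.** With $\zeta_k=\min\{\mu_k\|s_k\|,\sqrt{\eta_{k+1}\mu_{k+1}}\,r_{k+1}\}$, set $g_{k+1}=g(x_{k+1},\zeta_k)$ and
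$$\bar y_k=g(z_k,\zeta_k)-g(x_k,\zeta_k),\qquad y_k=\bar y_k+\Big(\mu_k+\max\Big\{0,-\frac{\bar y_k^Ts_k}{\|s_k\|^2}\Big\}\Big)s_k. \tag{2.4}$$

**Step 5.** With $\tau_k=\nu_k/(600n)$, set
$$\bar B_k=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k},\qquad B_{k+1}=(1-\tau_k)\bar B_k+\tau_k\mu_kI. \tag{2.5}$$
Increase $k$ by one and return to Step 1.

**Remark 2.1**

(i) The allowance $\eta_kf_k$ in (2.3) follows [8, 18] and makes the line search finite. The shift in (2.4) is of the type introduced in [9]. It gives $y_k^Ts_k=\mu_k\|s_k\|^2+\max\{0,\bar y_k^Ts_k\}>0$, so every $B_k$ is positive definite.

(ii) Since $x_{k+1}\in\{x_k,z_k\}$, Step 4 costs $2n$ values of $f$. Also $\nu_k\le1$, so $r_k$ and $\mu_k$ do not increase.

(iii) We write the proofs for an infinite run. If the algorithm stops, they apply to the iterations performed, with the last update read with exact gradients.

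Let $\Omega=\{x: f(x)\le\frac54f_0\}$, and let $D$ be the set of points within distance $R_0$ of the convex hull of $\Omega$.

**Assumption 2.1** There is $L>0$ such that
$$\|J(z)-J(x)\|\le L\|z-x\|,\qquad\forall x\in\Omega,\ z\in D. \tag{2.6}$$

This holds if $J$ is globally Lipschitz. It also holds, for some $L$, under the hypothesis of [18] that $\Omega$ is bounded and $J$ is Lipschitz near $\Omega$, because $J$ is then bounded on the compact set $D$. Assumption 2.1 is in force in the rest of the paper. As $D$ is convex, it gives
$$\|F(z)-F(x)-J(x)(z-x)\|\le\tfrac L2\|z-x\|^2,\qquad\forall x\in\Omega,\ z\in D. \tag{2.7}$$

Put $\rho=\max\{1,Lr_0/\mu_0\}$. The letters $C$ and $c$, with or without subscripts, denote positive constants that **depend only on $\rho$**. They are absolute constants if $\mu_0\ge Lr_0$. By (2.1) and (2.3), we have $x_k,z_k\in\Omega$, the sequence $r_k/\sqrt{\mu_k}$ does not increase, and
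$$Lr_k\le\rho\mu_k,\qquad \|s_k\|\le r_k/\sqrt{\mu_k}\le R_0,\qquad \|F(z_k)\|\le1.2\,r_k. \tag{2.8}$$

**Lemma 2.1.** *For $x\in\Omega$ and $\zeta>0$, we have $\|g(x,\zeta)-\nabla f(x)\|\le\rho^2\zeta$.*

*Proof.* Note that $LR_0\le\rho\sqrt{\mu_0}$. By (2.7), $\|J_0e_i\|\le M(x_0)+\frac12\rho\sqrt{\mu_0}$. By (2.6), it follows that $\|J(x)e_i\|+\frac12Lh\le2\rho M(x)$. Write $F(x+he_i)=F(x)+hJ(x)e_i+w$, where $\|w\|\le\frac12Lh^2$. The error of the $i$-th difference quotient is
$$h^{-1}\big|F(x)^Tw+\tfrac12\|hJ(x)e_i+w\|^2\big|\le h\big(Lr_0+2\rho^2M(x)^2\big)\le3\rho^2M(x)^2h.$$
By (2.2), the error vector has norm at most $\rho^2\zeta/2$. Replacing a zero vector adds at most $\zeta/2$. □

The following objects are used only in the analysis:
$$t=10^{12}\rho^4,\qquad G_k=J_k^TJ_k+t\mu_kI,\qquad \Delta_k=\|\nabla f(x_k)\|_{G_k^{-1}}^2/r_k^2. \tag{2.9}$$
Since $\|J_k^Tu\|_{G_k^{-1}}\le\|u\|$ for all $u$, we have $\Delta_k\le1$. Relative to a positive definite matrix $G$, iteration $k$ has the four quotients
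$$p=\frac{\|B_ks_k\|_{G^{-1}}^2}{s_k^TB_ks_k},\quad q=\frac{s_k^TB_ks_k}{\|s_k\|_G^2},\quad P=\frac{\|y_k\|_{G^{-1}}^2}{y_k^Ts_k},\quad Q=\frac{y_k^Ts_k}{\|s_k\|_G^2}. \tag{2.10}$$
The Cauchy-Schwarz inequality gives $p\ge q$. For $G=G_k$ we denote the quotients by $p_k,q_k,P_k,Q_k$.

Let $\sqrt{\mu_k}\|s\|\le r_k$ and $w=F(x_k+s)-F_k-J_ks$. By (2.7) and (2.8),
$$\|w\|\le\tfrac\rho2\sqrt{\mu_k}\|s\|,\qquad |F_k^Tw|\le\tfrac\rho2\mu_k\|s\|^2. \tag{2.11}$$
Since $f(x_k+s)=f_k+\nabla f(x_k)^Ts+F_k^Tw+\frac12\|J_ks+w\|^2$, we obtain
$$\tfrac14\|J_ks\|^2-\rho^2\mu_k\|s\|^2\le f(x_k+s)-f_k-\nabla f(x_k)^Ts\le\|J_ks\|^2+\rho^2\mu_k\|s\|^2. \tag{2.12}$$

**Lemma 2.2.** *For every $k$, we have $\alpha_k\ge\min\{1,q_k/4\}$ and*
$$\Delta_k\le2\eta_k+\frac{4p_k}{\alpha_k}(1-\nu_k+2\eta_k). \tag{2.13}$$

*Proof.* Write $G=G_k$. Lemma 2.1 and $t\ge\rho^4$ give $\|g_k-\nabla f(x_k)\|_{G^{-1}}\le\sqrt{\eta_k}\,r_k$. In particular, $\|g_k\|_{G^{-1}}\le2r_k$.

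Let $s=\alpha d_k$ with $0<\alpha\le q_k/2$. From $q_k\|d_k\|_G^2=-g_k^Td_k\le2r_k\|d_k\|_G$ we get $\|s\|_G\le r_k$, so (2.12) applies. Using $\sqrt{\eta_k}\,r_k\|s\|_G\le\eta_kf_k+\frac12\|s\|_G^2$, we find
$$f(x_k+s)+\mu_k\|s\|^2\le f_k+g_k^Ts+\tfrac32\|s\|_G^2+\eta_kf_k.$$
Here $\|s\|_G^2=(\alpha/q_k)|g_k^Ts|\le\frac12|g_k^Ts|$. Thus (2.3) holds for all such $\alpha$, which proves the first claim.

Whether or not the step is accepted, $f(z_k)\ge(\nu_k-\eta_k)f_k$. So (2.3) gives $(1-\nu_k+2\eta_k)f_k\ge\frac14\alpha_k|g_k^Td_k|$. Finally,
$$p_k|g_k^Td_k|=\|g_k\|_{G^{-1}}^2\ge(\tfrac12\Delta_k-\eta_k)r_k^2=(\Delta_k-2\eta_k)f_k,$$
and (2.13) follows. □

We call $x$ *$\varepsilon$-critical* if there is a point $\hat x$ with
$$\|\hat x-x\|\le\varepsilon r_0/\mu_0,\qquad0<\|F(\hat x)\|\le\|F(x)\|,\qquad\|\nabla f(\hat x)\|\le\varepsilon\|F(\hat x)\|.$$
The last inequality is the scaled gradient test of [2]. Measuring it at a nearby point is the usual form of the guarantee for Gauss-Newton methods, and the next proof uses the proximal argument of [3].

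**Lemma 2.3.** *If $x_k$ is not $\varepsilon$-critical, then $\Delta_k>\min\{1,\varepsilon^2/\mu_k\}/(1024t)$.*

*Proof.* Suppose that the inequality fails. Let $\hat s$ minimize $f(x_k+s)+t\mu_k\|s\|^2$ on the ball $\sqrt{\mu_k}\|s\|\le r_k$, and put $\hat x=x_k+\hat s$. By (2.12),
$$f_k\ge f(\hat x)+t\mu_k\|\hat s\|^2\ge f_k-\sqrt{\Delta_k}\,r_k\|\hat s\|_{G_k}+\tfrac14\|\hat s\|_{G_k}^2.$$
Hence $\|\hat s\|_{G_k}\le4\sqrt{\Delta_k}\,r_k\le r_k/2$, and $\hat s$ is interior to the ball. Therefore
$$\|\nabla f(\hat x)\|=2t\mu_k\|\hat s\|\le8\sqrt{t\mu_k\Delta_k}\,r_k\le\varepsilon r_k/4.$$
This also gives $\|\hat s\|\le\varepsilon r_k/\mu_k\le\varepsilon r_0/\mu_0$. By (2.11), $\|F(\hat x)\|\ge r_k-\frac32\|\hat s\|_{G_k}\ge r_k/4$. So $x_k$ is $\varepsilon$-critical. □

The next two lemmas show that the secant pairs fit the metric $G_k$ and that this metric moves slowly.

**Lemma 2.4.** *For every $k$, we have $P_k\le4t$, $Q_k\ge1/(2t)$ and*
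$$y_k=J_k^T(J_ks_k+w_k)+v_k,\qquad\|w_k\|\le\tfrac\rho2\sqrt{\mu_k}\|s_k\|,\quad\|v_k\|\le9\rho^2\mu_k\|s_k\|. \tag{2.14}$$

*Proof.* Let $w_k=F(z_k)-F_k-J_ks_k$, which satisfies (2.11). Then $\bar y_k=J_k^T(J_ks_k+w_k)+u$, where $u$ consists of $(J(z_k)-J_k)^TF(z_k)$ and two gradient errors. By (2.8) and Lemma 2.1, $\|u\|\le3.2\rho^2\mu_k\|s_k\|$. Hence
$$\bar y_k^Ts_k\ge\tfrac12\|J_ks_k\|^2-\tfrac12\|w_k\|^2-\|u\|\|s_k\|\ge\tfrac12\|J_ks_k\|^2-4\rho^2\mu_k\|s_k\|^2.$$
The shift in (2.4) is thus at most $5\rho^2\mu_k$, which proves (2.14). The same inequality and Remark 2.1(i) give
$$\|s_k\|_{G_k}^2\le2\bar y_k^Ts_k+(8\rho^2+t)\mu_k\|s_k\|^2\le2t\,y_k^Ts_k.$$
By (2.14), $\|y_k\|_{G_k^{-1}}\le\|J_ks_k\|+\rho\sqrt{\mu_k}\|s_k\|\le\sqrt2\|s_k\|_{G_k}$. The bounds on $Q_k$ and $P_k$ follow. □

Let $\sigma\ge0$ be such that $\|J_ku\|\ge\sigma\|u\|$ for all $k$ and $u$. The value $\sigma=0$ is always allowed. Put
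$$\Lambda_k=\log\frac{\sigma^2+t\mu_0}{\sigma^2+t\mu_k}.$$

**Lemma 2.5.** *There are $\theta_k\ge0$ such that $e^{-\theta_k}G_k\preceq G_{k+1}\preceq e^{\theta_k}G_k$ and, for every $K$,*
$$n\sum_{k<K}\theta_k\le10^{-5}(K+2n)+n\Lambda_K. \tag{2.15}$$

*Proof.* For a rejected step take $\theta_k=0$. For an accepted step, let $G'=J_{k+1}^TJ_{k+1}+t\mu_kI$ and $a_k=L\|s_k\|/\sqrt{t\mu_k}$. By the triangle inequality,
$$\big|\|u\|_{G'}-\|u\|_{G_k}\big|\le L\|s_k\|\|u\|\le a_k\min\{\|u\|_{G'},\|u\|_{G_k}\}.$$
Also $e^{\Lambda_k-\Lambda_{k+1}}G'\preceq G_{k+1}\preceq G'$. So we may take $\theta_k=2a_k+\Lambda_{k+1}-\Lambda_k$.

Acceptance means that $r_k^2-r_{k+1}^2\ge\eta_kr_k^2$. With (2.3), this gives $\mu_k\|s_k\|^2\le r_k^2-r_{k+1}^2$. Hence
$$\sqrt{\mu_k}\|s_k\|\le\frac{r_k^2-r_{k+1}^2}{\sqrt{\eta_k}\,r_k}\le\frac{4\sqrt{r_k}\,(\sqrt{r_k}-\sqrt{r_{k+1}})}{\sqrt{\eta_k}}.$$
Since $L/\mu_k\le\rho/\sqrt{r_0r_k}$, we get $a_k\le4\rho(\sqrt{r_k}-\sqrt{r_{k+1}})/\sqrt{t\eta_kr_0}$. The sum of $2na_k$ over the accepted steps with $k<K$ is therefore at most $8\rho n/\sqrt{t\eta_K}\le10^{-5}(K+2n)$. □

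The function $\mathrm{tr}-\log\det$ of Byrd and Nocedal [1] can grow by a factor at each change of the metric. We therefore use
$$\Phi_G(B)=\sum_{i=1}^n\phi\big(\lambda_i(G^{-1}B)\big),\qquad\phi(\lambda)=\log\frac{(1+\lambda)^2}{4\lambda},$$
where the $\lambda_i$ are eigenvalues. This is twice the S-divergence [15], and the related function $\sum_i|\log\lambda_i|$ is used in [6]. We have $\max\{0,|\log\lambda|-\log4\}\le\phi(\lambda)\le|\log\lambda|$, and $\phi$ is 1-Lipschitz as a function of $\log\lambda$. By the minimax principle, $e^{-\theta}G\preceq G'\preceq e^\theta G$ implies $|\Phi_{G'}(B)-\Phi_G(B)|\le n\theta$.

**Lemma 2.6.** *Let $G\succeq\mu_kI$, and let $p,q,P,Q$ be given by (2.10). Then*
$$\mathrm{tr}(G^{-1}\bar B_k)=\mathrm{tr}(G^{-1}B_k)-p+P,\qquad\det\bar B_k=(Q/q)\det B_k, \tag{2.16}$$
$$\Phi_G(\bar B_k)\le\Phi_G(B_k)-\phi(q)+\log\frac{(1+P)^2}{4Q}, \tag{2.17}$$
$$\Phi_G(B_{k+1})\le\Phi_G(\bar B_k)+\nu_k. \tag{2.18}$$

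*Proof.* Change variables so that $G$ becomes $I$, scale the pair so that $\|s_k\|=1$, and omit the index $k$. Then (2.16) consists of the standard trace and determinant identities of the BFGS update [1].

The matrix $B'=B-Bss^TB/q$ is positive semidefinite. The rank-one determinant formula and the concavity of $\lambda/(1+\lambda)$ give
$$\frac{\det(I+B')}{\det(I+B)}=\frac{s^TB(I+B)^{-1}s}{q}\le\frac1{1+q},\qquad\frac{\det(I+\bar B)}{\det(I+B')}\le1+P.$$
Since $\Phi_I(B)=2\log\det(I+B)-\log\det B-n\log4$, this proves (2.17).

In the new variables, $(1-\tau)\bar B\preceq B_{k+1}\preceq\bar B+\tau I$. So the last operation in (2.5) increases $\Phi$ by at most $2n\log(1+\tau)-n\log(1-\tau)\le4n\tau\le\nu_k$. □

**Lemma 2.7.** *Let $\Phi_k=\Phi_{G_k}(B_k)$, $T_k=\mathrm{tr}(G_k^{-1}B_k)$ and $b=10^6t$. For every $K$,*
$$\Phi_K+\sum_{k<K}\phi(q_k)\le(4K+2n)\log t+n\ell_0+n\Lambda_K, \tag{2.19}$$
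$$n\log\Big(1+\frac{T_K}{bn}\Big)+\sum_{k<K}\min\Big\{\frac{\nu_k}{600},\frac{p_k}{2b}\Big\}\le2\cdot10^{-5}K+n+n\Lambda_K. \tag{2.20}$$

*Proof.* Lemmas 2.4–2.6 give $\Phi_{k+1}\le\Phi_k-\phi(q_k)+\log(13t^3)+1+n\theta_k$. The eigenvalues of $G_0^{-1}B_0$ lie between $1/(t+\|J_0\|^2/\mu_0)$ and $1$, so $\Phi_0\le n(\log t+\ell_0)$. Summing and using (2.15), we obtain (2.19).

By (2.5), (2.16) and Lemma 2.4,
$$\mathrm{tr}(G_k^{-1}B_{k+1})\le(1-\tau_k)(T_k-p_k+4t)+n\tau_k\le T_k-\tau_kT_k-\tfrac12p_k+5t.$$
Let $W_k=bn+T_k$. From Lemma 2.5 and the inequality $\log\lambda\le\lambda-1$,
$$n\log\frac{W_{k+1}}{W_k}\le n\theta_k+\frac{5t}b-\Big(\frac{T_k}{W_k}\cdot\frac{\nu_k}{600}+\frac{bn}{W_k}\cdot\frac{p_k}{2b}\Big).$$
The bracket is a convex combination of the two numbers in the minimum in (2.20). Sum over $k<K$, and use (2.15), $5t/b\le10^{-5}$ and $W_0\le2bn$. □

We can now prove the main global result.

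**Theorem 2.8.** *Let Assumption 2.1 hold, $\varepsilon>0$, $\delta\in(0,1)$, $H=\mu_0/\varepsilon^2$ and*
$$N_\delta=H+n\sqrt H+n\ell_0+n\log(1/\delta).$$
*Let $\hat k$ be the first index such that $x_{\hat k}$ is $\varepsilon$-critical or $r_{\hat k}\le\delta r_0$. Then $\hat k\le CN_\delta$, and Algorithm 2.1 produces $x_{\hat k}$ with at most $2n\hat k+CN_\delta$ values of $f$. The constant $C$ depends only on $\rho=\max\{1,Lr_0/\mu_0\}$.*

*Proof.* Take any integer $K<\hat k$ and use $\sigma=0$. Then $r_K>\delta r_0$ and $\Lambda_K\le\frac12\log(1/\delta)$. We show that $K\le CN_\delta$. Since $\ell_0\ge\log2$, we may assume
$$K\ge C_1n\big(1+\sqrt H+\ell_0+\log(1/\delta)\big) \tag{2.21}$$
with $C_1$ as large as we need. We discard the following indices $k<K$.

(i) Those with $\nu_k<\frac12$. There are at most $2\log_2(1/\delta)\le K/8$ of them.

(ii) Those with $\nu_k\ge\frac12$ and $p_k>b$. Each contributes at least $1/1200$ to the sum in (2.20). Their number is at most $0.024K+1200n(1+\Lambda_K)\le K/8$.

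(iii) Those with $\phi(q_k)>40\log t$. The right side of (2.19) is at most $5K\log t$, so there are at most $K/8$ of them.

(iv) Those with $k<K/8$. There are at most $K/4$ of them.

At least $K/4$ indices remain. Each has $p_k\le b$, $q_k\ge t^{-40}/4$ and $\eta_k\le64n^2/K^2$. For these indices, Lemmas 2.2 and 2.3 give
$$\min\{1,\varepsilon^2/\mu_k\}\le C_2(1-\nu_k+\eta_k),$$
where $C_2$ does not depend on $C_1$. The left side is at least $\min\{1,1/H\}$. For large $C_1$, (2.21) makes $C_2\eta_k$ at most half of this number. Hence
$$1-\nu_k\ge c\min\{1,\varepsilon^2/\mu_k\}.$$

Since $\sum_{k<K}(1-\nu_k)\le-\sum_{k<K}\log\nu_k\le2\log(1/\delta)$, at most $(2/c)\log(1/\delta)$ of the remaining indices have $\mu_k\le\varepsilon^2$. Each of the others satisfies
$$\mu_k-\mu_{k+1}=\mu_k(1-\nu_k^{1/4})\ge\tfrac14\mu_k(1-\nu_k)\ge\tfrac14c\varepsilon^2,$$
so there are at most $4H/c$ of them. Thus $K\le C(H+\log(1/\delta))$, and the bound on $\hat k$ follows.

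The initialization costs $2n+1$ values, and Step 4 costs $2n$ per iteration. By Lemma 2.2, the $k$-th line search costs $1+\log_2(1/\alpha_k)\le C(1+\phi(q_k))$ values. If $\hat k\ge1$, take $K=\hat k-1$. By (2.17) and Lemma 2.4, $\phi(q_K)\le\Phi_K+4\log t$. So (2.19) gives $\sum_{k\le K}\phi(q_k)\le CN_\delta$. □

The next result replaces the lower limit in [18, Theorem 2.3] by a limit.

**Theorem 2.9.** *Let Assumption 2.1 hold and let $J$ be bounded on $\Omega$, as it is when $\Omega$ is bounded. Then $\lim_{k\to\infty}\|\nabla f(x_k)\|=0$.*

*Proof.* The claim is clear if $r_k\to0$. Otherwise $\nu_k\to1$, and there are positive numbers $\underline\mu$ and $\underline\tau$ with $\mu_k\ge\underline\mu$ and $\tau_k\ge\underline\tau$. The matrices $G_k$ and $G_k^{-1}$ are then bounded. By (2.5) and Lemma 2.4,
$$B_{k+1}\succeq\underline\tau\,\underline\mu I,\qquad\mathrm{tr}\,B_{k+1}\le(1-\underline\tau)\big(\mathrm{tr}\,B_k+4t\|G_k\|\big)+n\mu_0.$$
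So $B_k$ and $B_k^{-1}$ are bounded, and so are $p_k$ and $1/\alpha_k$. Now (2.13) gives $\Delta_k\to0$. □

**Remark 2.2**

(i) Theorem 2.8 needs neither a bounded level set nor $m=n$, so it covers nonlinear least squares. If $\|J^TF\|\ge\gamma\|F\|$ on $\Omega$ for some $\gamma>0$, then no iterate is $(\gamma/2)$-critical, and the theorem bounds the work needed to reach $r_k\le\delta r_0$.

(ii) The proofs use $g(x,\zeta)$ only through Lemma 2.1 and $g(x,\zeta)\ne0$. All iteration bounds therefore also hold when exact gradients of $f$ replace the difference quotients, at one gradient per iteration.

## 3 Superlinear Convergence

We first study the algorithm under a local hypothesis. Both theorems of this section verify it, so it does not appear in their statements. Let $\bar\beta\in(0,1/(4\rho)]$ be a sufficiently small constant depending only on $\rho$. It is fixed in the next two proofs.

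**Assumption 3.1** There are a zero $x^*$ of $F$, a number $\sigma>0$ and an index $k_1$ such that

(I) $\|J(x^*)u\|\ge\sigma\|u\|$ for all $u$;

(II) $\|x_k-x^*\|\le4r_k/\sigma$ and $\beta_k:=\sqrt{\mu_k}/\sigma\le\bar\beta$ for all $k\ge k_1$.

Put $A=J(x^*)^TJ(x^*)$. Note that $A\succeq\mu_kI$ for $k\ge k_1$.

**Lemma 3.1.** *Let Assumption 3.1 hold and $k\ge k_1$. Let $p,q,P,Q$ be given by (2.10) with $G=A$, and put $\omega_k=p-1-\log q\ge0$. Then*
$$|P-1|+|Q-1|\le C\beta_k,\qquad\nu_k\le100\,\omega_k+C\beta_k. \tag{3.1}$$
*If $\omega_k\le1/100$, then $\alpha_k=1$ and the step is accepted.*

*Proof.* Write $\beta=\beta_k$ and $r=r_k$. The constants in $O(\cdot)$ depend only on $\rho$. Let $\tilde x,\tilde d,\tilde s$ be $A^{1/2}$ times $x_k-x^*,d_k,s_k$, and let $\tilde g,\tilde y$ be $A^{-1/2}$ times $g_k,y_k$.

By (2.8), $\|J_k-J(x^*)\|\le4\rho\beta^2\sigma$. Thus $J_kA^{-1/2}$ is within $4\rho\beta^2$ of $J(x^*)A^{-1/2}$, which has orthonormal columns. Now (2.14) gives $\|\tilde y-\tilde s\|=O(\beta)\|\tilde s\|$, and the first estimate in (3.1) follows for small $\bar\beta$. By (2.7),
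$$\|F(x)-J(x^*)(x-x^*)\|\le18\rho\beta^2r\qquad\text{if }x\in D,\ \|x-x^*\|\le6r/\sigma. \tag{3.2}$$
Together with Lemma 2.1, this yields $\|\tilde g-\tilde x\|=O(\beta)r$ and $\|\tilde g\|=(1+O(\beta))r$.

If $\omega_k>1/100$, the second estimate holds because $\nu_k\le1$. So let $\omega_k\le1/100$. Both terms in $\omega_k=(p-q)+(q-1-\log q)$ are nonnegative. Hence $q\in[\frac45,\frac65]$, and on this interval $(q-1)^2\le3(q-1-\log q)$. Since $\|\tilde g\|^2=pq\|\tilde d\|^2$ and $-\tilde g^T\tilde d=q\|\tilde d\|^2$, we have
$$\|\tilde d\|\le\tfrac54\|\tilde g\|,\qquad-g_k^Td_k\le\tfrac54\|\tilde g\|^2,$$
$$\|\tilde g+\tilde d\|^2=\big(q(p-q)+(q-1)^2\big)\|\tilde d\|^2\le3\omega_k\|\tilde d\|^2\le5\omega_k\|\tilde g\|^2.$$
For small $\bar\beta$, we get $\|d_k\|\le2r/\sigma\le R_0$. So (3.2) applies to $x_k+d_k$ and gives
$$f(x_k+d_k)\le(5\omega_k+C\beta)f_k.$$
The right side of (2.3) at $\alpha=1$ is at least $f_k-\frac5{16}\|\tilde g\|^2-4\beta^2r^2\ge(\frac38-C\beta)f_k$. For small $\bar\beta$, the unit step therefore satisfies (2.3) and passes the test in Step 3. Then $\nu_k\le5\omega_k+C\beta$. □

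The matrix $B_{k_1}$ may be far too large in some directions. The next lemma shows that the forgetting in (2.5) makes the cost of this only logarithmic.

**Lemma 3.2.** *Let Assumption 3.1 hold. Put $T=\mathrm{tr}(A^{-1}B_{k_1})$ and $Z=n+\Phi_A(B_{k_1})+n\log(1+T/n)$. Then $\sum_{k\ge k_1}\nu_k\le CZ$, and $\omega_k\to0$.*

*Proof.* Let $S(i,j)=\sum_{i\le k<j}\nu_k$ and $\psi(B)=\mathrm{tr}(A^{-1}B)-\log\det(A^{-1}B)-n\ge0$. By Lemmas 2.6 and 3.1, there is $C_3$ such that, for $k\ge k_1$,
$$\psi(\bar B_k)\le\psi(B_k)-\max\{\omega_k,\nu_k/100\}+C_3\beta_k,\qquad\Phi_A(\bar B_k)\le\Phi_A(B_k)+C_3\beta_k. \tag{3.3}$$
From (2.5), $\mu_kI\preceq A$ and $n\tau_k-n\log(1-\tau_k)\le3n\tau_k$, we get
$$\psi(B_{k+1})\le\psi(\bar B_k)-\tau_k\mathrm{tr}(A^{-1}\bar B_k)+\nu_k/200. \tag{3.4}$$

Next, $\beta_{k+1}=\nu_k^{1/8}\beta_k$. In a range $k_1\le i\le k<j$, at most $256S(i,j)$ indices have $\nu_k\ge2^{-8}$, and every other index at least halves $\beta_k$. So, for small $\bar\beta$,
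$$C_3\sum_{i\le k<j}\beta_k\le C_3\bar\beta\big(2+256S(i,j)\big)\le1+S(i,j)/400. \tag{3.5}$$
Summing (3.3) and (3.4), using (3.5) and letting $j\to\infty$, we obtain
$$S(i,\infty)\le400\big(\psi(B_i)+1\big),\qquad\forall i\ge k_1. \tag{3.6}$$
Thus $\sum\nu_k$ and $\sum\beta_k$ are finite. By (3.3) and (3.4), so is $\sum\omega_k$.

It remains to apply (3.6) at a suitable index. Let $k_2$ be the first index with $S(k_1,k_2)\ge600Z$. If there is none, we are done. Otherwise $S(k_1,k_2)\le601Z$. By (2.18), (3.3) and (3.5), $\Phi_A(\bar B_k)+n\le C_4Z$ for $k_1\le k<k_2$. Since $-\log\lambda\le\phi(\lambda)+\log4$, every positive definite $B$ satisfies
$$\psi(B)\le\mathrm{tr}(A^{-1}B)+\Phi_A(B)+n. \tag{3.7}$$
Hence $\mathrm{tr}(A^{-1}\bar B_k)\ge\psi(\bar B_k)-C_4Z$ for these $k$, and (3.3) and (3.4) give
$$\psi(B_{k+1})\le(1-\tau_k)\psi(B_k)+\tau_kC_4Z+C_3\beta_k+\nu_k/200.$$
We have $\prod_{k_1\le k<k_2}(1-\tau_k)\le e^{-Z/n}\le n/(n+T)$, and $\psi(B_{k_1})\le T+Z$ by (3.7). Therefore
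$$\psi(B_{k_2})\le(n+Z)+C_4Z+1+S(k_1,k_2)\le CZ.$$
Now use (3.6) with $i=k_2$. □

The first consequence is the conclusion of [18, Theorem 3.7], without assuming that the iterates converge or that $\nabla^2f$ exists.

**Theorem 3.3.** *Let Assumption 2.1 hold and let $\mu_0>0$ be arbitrary. Suppose that $\{x_k\}$ has a cluster point $x^*$ such that $F(x^*)=0$ and $J(x^*)$ has full column rank. Then $x_k\to x^*$, $x_{k+1}=x_k+d_k$ for all large $k$, and*
$$\sum_k\frac{\|x_{k+1}-x^*\|^2}{\|x_k-x^*\|^2}<\infty.$$
*In particular, the convergence is Q-superlinear.*

*Proof.* By monotonicity $r_k\to0$. Hence $\mu_k\to0$, and $s_k\to0$ by (2.8). Let $\sigma$ be the smallest singular value of $J(x^*)$. Choose $a>0$ such that $\|F(x)\|\ge\frac\sigma2\|x-x^*\|$ whenever $\|x-x^*\|\le2a$.

If $k$ is large and $\|x_k-x^*\|\le a$, then $\|x_{k+1}-x^*\|\le2a$, and therefore $\|x_{k+1}-x^*\|\le2r_{k+1}/\sigma\le a$. Since $x^*$ is a cluster point, induction gives $\|x_k-x^*\|\le2r_k/\sigma$ for all large $k$. So $x_k\to x^*$ and Assumption 3.1 holds for some $k_1$. The claims follow from Lemmas 3.1 and 3.2, because $r_k$ and $\|x_k-x^*\|$ are of the same order. □

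The second consequence is a global rate in which the size of the Jacobian appears only through $\ell_0$.

**Theorem 3.4.** *Let Assumption 2.1 hold, $m=n$, and $\|J(x)^{-1}\|\le1/\sigma$ on $\Omega$. Put $H=\mu_0/\sigma^2$ and $N=H+n\sqrt H+n\ell_0$. Then $\{x_k\}$ converges Q-superlinearly to a zero of $F$, and*
$$\sum_{k=0}^\infty\frac{\|F_{k+1}\|^2}{\|F_k\|^2}\le CN,\qquad\|F_k\|\le\Big(\frac{CN}k\Big)^{k/2}\|F_0\|,\quad\forall k\ge1. \tag{3.8}$$
*The first $k$ iterations use at most $2nk+C(k+N)$ values of $f$. The constant $C$ depends only on $\rho$.*

*Proof.* No iterate is $(\sigma/2)$-critical, so Theorem 2.8 gives $r_k\to0$. Let $\delta=\min\{\frac12,\bar\beta^4/H^2\}$, and let $k_1$ be the first index with $r_k\le\delta r_0$. Since $\log(1/\delta)\le C(1+\sqrt H)$, Theorem 2.8 also gives $k_1\le CN$. By (2.1), $\beta_k\le\bar\beta$ for $k\ge k_1$.

We claim that $\|x_l-x_k\|\le4r_k/\sigma$ for $l\ge k\ge k_1$. This is trivial for $l=k$. Suppose that it holds for $l$, and put $u=x_{l+1}-x_k$. By (2.8),
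$$\|u\|\le(4\beta_k+1)r_k/\sqrt{\mu_k}\le2r_k/\sqrt{\mu_k},\qquad L\|u\|\le2\rho\beta_k\sigma\le\sigma.$$
Then (2.7) gives $2r_k\ge\|F_{l+1}-F_k\|\ge\frac\sigma2\|u\|$, which proves the claim. Thus $\{x_k\}$ converges to a zero $x^*\in\Omega$, and Assumption 3.1 holds. The convergence is Q-superlinear by Theorem 3.3.

Now use Lemma 2.7 with the present $\sigma$. For every $K$, we have $n\Lambda_K\le n\log(1+tH)\le CN$. Taking $K=k_1$ gives
$$\Phi_{k_1}+n\log(1+T_{k_1}/n)\le CN.$$
Since $\|J_{k_1}-J(x^*)\|\le4\rho\bar\beta^2\sigma\le\sigma/4$ and $\mu_{k_1}\le\sigma^2$, we have $\frac12A\preceq G_{k_1}\preceq2tA$. Passing from $G_{k_1}$ to $A$ changes the two terms above by at most $Cn$. So the number $Z$ of Lemma 3.2 is at most $CN$, and
$$\sum_{k\ge0}\nu_k\le k_1+CZ\le CN.$$
The second bound in (3.8) follows from the arithmetic-geometric mean inequality applied to $r_k^2/r_0^2=\nu_0\cdots\nu_{k-1}$. The count of function values follows from (2.19), as in Theorem 2.8. □

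## 4 Conclusions

We have modified the BFGS method of Zhou and Zhang so that, with the same scalar information, its global and superlinear convergence become quantitative. For a Lipschitz Jacobian and $\mu_0$ of order $L\|F(x_0)\|$, the leading term of the iteration bound is that of the Gauss-Newton method, and the dependence on the size of the Jacobian is logarithmic.

The results are for exact arithmetic and count evaluations only. The absolute constants in the proofs are very large, and we make no claim about numerical performance. We do not know whether the term $n\sqrt H$ can be reduced, or whether the same bound holds without an estimate of $L$.
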